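# The minimax size of confidence sets for high-dimensional mean structural breaks under arbitrary stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A break of size at least $\kappa$ occurs in the mean of a $p$-dimensional series of length $n$. The noise is strictly stationary, has coordinatewise moments of order $q=2+\delta\ge2$ bounded by $M$, and is otherwise arbitrary. We determine how many dates a confidence set of level $1-\alpha$ must be allowed to contain. With $\varrho=(M/\alpha)^{2/q}/\kappa^2$, the answer is

$$\min\Big\{n,\ 1+p\,(1\wedge\varrho)^{q/2}\,n^{\varrho/(\varrho+\log n)}\Big\},$$

up to constant factors in front and in $\varrho$. In particular, the break can be confined to a number of dates that is bounded in $n$, uniformly over the class, although no estimator of its location is uniformly consistent. The price of arbitrary dependence is exponential in $\kappa^{-2}$. For fixed $p$, transitions occur at $\kappa\asymp(\log n)^{-1/2}$ and $\kappa\asymp(\log n)^{-1}$. The upper bound rests on deterministic counting inequalities for multiscale contrasts. The lower bound combines $1/f$-type noise with randomly placed false breaks.

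**Keywords:** change-point localization; minimax confidence sets; high-dimensional mean shifts; stationary processes; unknown mixing rate; square functions; self-normalization

**Mathematics Subject Classification:** Primary 62M10, 62G15, 62C20; Secondary 60G10, 60G42

## 1. Introduction

A confidence set for the date of a structural break is useful only if it is small. Its size depends on the serial dependence of the noise, so finite-sample bounds are usually derived from a known bound on that dependence. Such knowledge is hard to obtain, because persistent noise and a break look alike.

Alnssyan, Alsubie and Dar [1] consider a mean break in strictly stationary noise with $2+\delta$ moments. They state a cardinality bound of order at least $\sqrt{n\log(np)}/\kappa$ for a confidence set whose block length is matched to the β-mixing coefficients, and they ask for data-driven tuning that retains finite-sample guarantees. Behind this lies a basic question: how precisely can a break be dated when nothing is known about the decay of dependence? One might expect no guarantee at all, since stationary noise can imitate a break exactly. We show that it cannot imitate many breaks at once, and we determine how many.

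For independent noise of variance $\sigma^2$, the optimal localization rate is $\sigma^2/\kappa^2$ [21]. Slower polynomial rates hold under long memory [11]. High-dimensional inference under weak dependence is developed in [12], and minimax testing under heavy tails in [15]. Conformal methods give finite-sample confidence sets when each segment is exchangeable [6, 10]. For stationary ergodic segments, consistency holds for each fixed law, without a rate [18]. We know of no earlier nontrivial size bound that is uniform over stationary noise. The closest analogue is in coding theory, where lists overcome a jammer who can imitate a message [19]. Our tools come from martingale theory and harmonic analysis [4, 5, 7, 13, 17, 20].

There are four contributions. First, we construct a confidence set whose cardinality is bounded independently of $n$, with no mixing or ergodicity assumption. Second, we prove a matching lower bound, which gives the minimax cardinality in every regime of $(n,p,\kappa,M,\alpha)$. These are Theorems 4.2 and 4.3, the main result. Third, we show that the answer is unchanged under geometric β-mixing with unspecified constants, and that cardinality cannot be replaced by diameter. Fourth, we give a self-normalized version whose size is controlled, for every realization, by the empirical noise moment.

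**Organization.** The minimax problem and the procedures are defined in Section 2. Section 3 proves the moment and counting inequalities, and Section 4 proves the main results. Implementation and open questions are discussed in Sections 5 and 6.

## 2. Model, estimands, and procedures

### 2.1. A single break in stationary noise

As in [1], we observe

$$X_t=\mu+\Delta\,\mathbf 1\{t>\tau\}+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n, \tag{2.1}$$

where $\mu$, $\Delta$ and $\tau$ are deterministic and unknown. Fix $q\ge2$ and $\gamma\in(0,1/2)$.

**Assumption 2.1** (Stationarity and moments). *The process $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary and centered, and $\mathbb E|\varepsilon_{0,j}|^q\le M$ for every $j$.*

**Assumption 2.2** (Interior and identifiable break). *We have $\|\Delta\|_\infty\ge\kappa$ and $\tau\in\mathcal I_n:=\{k\in\mathbb Z:\gamma n\le k\le(1-\gamma)n\}$.*

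Dependence across time and across coordinates is unrestricted, and the noise law may change with $n$. Throughout, $M,\kappa>0$, $\alpha\in(0,1/2]$, and $n\ge\max\{8/\gamma,\,8/(1-2\gamma)\}$.

### 2.2. The minimax cardinality

A possibly randomized set $\mathcal C=\mathcal C(X)\subseteq\mathcal I_n$ is *honest* if $\mathbb P(\tau\in\mathcal C)\ge1-\alpha$ whenever Assumptions 2.1 and 2.2 hold. Define

$$N^\star:=\min\{N:\ \text{some honest set always has at most $N$ elements}\}.$$

**Remark 2.3.** The bound in [1] is stated with probability $1-\alpha$. Discarding the set whenever it exceeds such a bound gives a sure bound at level $1-2\alpha$, so the two formulations differ only in the level.

### 2.3. Multiscale contrasts

Let $H=2^J$, with $J\ge1$ and $4H\le\gamma n$. The scale $h$ always ranges over $\{1,2,4,\dots,H\}$. For a real sequence $x$, define the moving-sum contrasts (see [8]) and weights

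$$W_h(t):=\frac1h\sum_{i=t+1}^{t+h}x_i-\frac1h\sum_{i=t-h+1}^{t}x_i,\qquad w_h(d):=\frac{h}{\max(h,|d|)^2}.$$

Then $\sum_{d\in\mathbb Z}w_h(d)\le5$. A superscript $\varepsilon$ indicates a statistic computed from the noise. In coordinate $j$,

$$W_h(t)=W_h^\varepsilon(t)+\Delta_j\,(1-|t-\tau|/h)_+ . \tag{2.2}$$

For $u>0$, define the *alarm* $a_h(t):=\mathbf 1\{|W_h(t)|\ge u/3\}$. A clean break of size at least $u$ raises alarms near itself at every scale, and none far away. Our first contrast charges a candidate $k$ for both kinds of discrepancy. For a scale $\ell$, set

$$G_{u,\ell}(k):=\sum_{h\ge\ell}\Big[\sum_{|d|\le h/4}w_h(d)\{1-a_h(k+d)\}+\sum_{h\le|d|\le3H}w_h(d)\,a_h(k+d)\Big].$$

The second contrast accumulates evidence too weak to raise alarms. Let $s_h(d)=1$ for $-h/2\le d<h/2$, and $s_h(d)=-1$ otherwise. Set

$$D(k):=\sum_{h\ge2}\frac1{2h}\sum_{d=-h}^{h-1}s_h(d)W_h(k+d),\qquad V(k):=\sum_{h\ge2}\frac1{2h}\sum_{d=-h}^{h-1}W_h(k+d)^2 .$$

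Finally, the local noise level is measured by

$$S(k)^2:=\sum_h\sum_{|d|\le3H}w_h(d)W_h(k+d)^2,\qquad Z(k):=\max\{S(k),|D(k)|\}.$$

Note that $V(k)\le S(k)^2/2$. All these statistics depend only on $x_{k-4H+1},\dots,x_{k+4H}$.

### 2.4. The confidence set

For $z>0$, compute the statistics from coordinate $j$ of the data and put

$$\begin{aligned}
\mathcal G_j(u,z)&:=\{k\in\mathcal I_n:\ G_{u,1}(k)\le9z^2/u^2\},\\
\mathcal D_j(z)&:=\{k\in\mathcal I_n:\ |D(k)|\ge\kappa J/4-z,\ \ V(k)\le962z^2\}.
\end{aligned}$$

With $u_z:=31z/\sqrt J$, define

$$\mathcal C_j(z):=\mathcal G_j(\kappa,z)\cap\big(\mathcal G_j(u_z,z)\cup\mathcal D_j(z)\big).$$

The confidence set is $\bigcup_j\mathcal C_j(z)$. The value of $z$ is chosen in Section 4.

## 3. Preliminaries

We use two classical facts.

* Burkholder's inequalities [4]: for $1<q<\infty$, the $L^q$ norm of the terminal value of a finite martingale is comparable to that of its square function, with constants depending only on $q$.
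* The dominated ergodic theorem [14]: for stationary $(Y_s)$ and $1<r\le\infty$, the maximal function $Y^*:=\sup_{m\ge0}(2m+1)^{-1}\sum_{|s|\le m}|Y_s|$ satisfies $\|Y^*\|_r\le C_r\|Y_0\|_r$.

### 3.1. A dyadic martingale and a self-normalized counting bound

Fix a sequence $x$ and a block of $2H$ consecutive integers, and halve the block repeatedly. For $k$ in the block, write the subblock of length $2h$ containing $k$ as $(t_h(k)-h,\,t_h(k)+h]$, and put $d_h(k):=t_h(k)-k$.

If $k$ is uniform on the block, then $d_h(k)$ is uniform on $\{-h,\dots,h-1\}$, and the digits $b_h:=\mathbf 1\{k>t_h(k)\}$ are independent fair bits. The midpoint $t_h(k)$ is determined by $b_H,\dots,b_{2h}$. For $h\ge2$, we have $s_h(d_h(k))=1$ exactly when $b_{h/2}\ne b_h$. Thus, as $h$ decreases,

$$\sum_{h\ge2}s_h(d_h(k))\,W_h(t_h(k)) \tag{3.1}$$

is a martingale whose increments are fair signs times predictable coefficients.

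This sign pattern is that of Petermichl's dyadic shift [17], whose average is a multiple of the Hilbert transform. Recognizing a jump from the logarithmic growth of such a transform goes back to Lukács [16]. The next lemma applies the exponential martingale bound of [5, 7].

**Lemma 3.1** (Self-normalized counting). *For every sequence $x$ and all $y\ge0$, $v>0$,*

$$\#\{k\in\mathcal I_n:\ |D(k)|\ge y,\ V(k)\le v\}\le2n\,e^{-y^2/(2v)}.$$

*Proof.* Partition $\mathbb Z$ into blocks of length $2H$ and fix $\lambda\in\mathbb R$. Since $\cosh b\le e^{b^2/2}$, the quantity

$$\exp\Big(\lambda\sum_{h\ge2}s_h(d_h(k))W_h(t_h(k))-\frac{\lambda^2}2\sum_{h\ge2}W_h(t_h(k))^2\Big)$$

has average at most one over each block. The blocks meeting $\mathcal I_n$ lie in $\{1,\dots,n\}$, so its sum over $k\in\mathcal I_n$ is at most $n$. Average over the $2H$ offsets of the partition. Jensen's inequality gives

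$$\sum_{k\in\mathcal I_n}\exp\{\lambda D(k)-\lambda^2V(k)/2\}\le n.$$

Now take $\lambda=\pm y/v$. □

### 3.2. A moment bound that is uniform in the number of scales

For a real stationary sequence of finite variance, let $v_h$ be the variance of the mean of $h$ consecutive terms. The parallelogram identity gives $\mathbb EW_h(t)^2=4(v_h-v_{2h})$. Hence

$$\sum_{h\ge\ell}\mathbb EW_h(t)^2\le4v_\ell. \tag{3.2}$$

Stationary noise may therefore be large at any one scale, but not at many. The $L^q$ form below is a variant of the ergodic square-function inequalities in [13]. Its last step is the duality argument for the $g_\lambda^*$ function [20].

**Lemma 3.2** (Local noise level). *There is a constant $A$, depending only on $q$, such that every real strictly stationary sequence $\varepsilon$ satisfies $\|Z^\varepsilon(0)\|_q\le A\|\varepsilon_0\|_q$ for every $H$.*

*Proof.* All statistics here are computed from $\varepsilon$. Fix its realization and let $\mathbb E_k$ denote averaging over $k\in\{1,\dots,2H\}$. The dyadic martingale with terminal value $\varepsilon_k$ has increments $\pm W_h(t_h(k))/2$. Burkholder's inequalities for this martingale and for (3.1) give

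$$\mathbb E_k\Big(\sum_hW_h(t_h(k))^2\Big)^{q/2}+\mathbb E_k\Big|\sum_{h\ge2}s_h(d_h(k))W_h(t_h(k))\Big|^q\le C_q\,\mathbb E_k|\varepsilon_k|^q .$$

Take expectations over $\varepsilon$. For each fixed $k$, stationarity allows us to replace all the $t_h(k)$ simultaneously by $d_h(k)$. Put $Q_h(s):=(2h)^{-1}\sum_{d=-h}^{h-1}W_h(s+d)^2$. Jensen's inequality in $k$ then yields

$$\|D(0)\|_q\le C_q\|\varepsilon_0\|_q,\qquad\Big\|\sum_hQ_h(0)\Big\|_{q/2}\le C_q\|\varepsilon_0\|_q^2. \tag{3.3}$$

Since $w_h(t)\le4w_h(s)$ for $|t-s|\le h$, we have $S(0)^2\le4\sum_h\sum_sw_h(s)Q_h(s)$.

Let $r\in(1,\infty]$ be conjugate to $q/2$. Let $Y_0\ge0$ be a function of $\varepsilon$ with $\|Y_0\|_r\le1$, and let $Y_s$ be its time shifts. Each $w_h$ is symmetric, nonincreasing in $|s|$, and of mass at most $5$. By stationarity,

$$\mathbb E[Y_0S(0)^2]\le4\sum_h\mathbb E\Big[Q_h(0)\sum_sw_h(s)Y_{-s}\Big]\le20\,\mathbb E\Big[Y^*\sum_hQ_h(0)\Big].$$

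Hölder's inequality and (3.3) bound the right side by $C_q\|\varepsilon_0\|_q^2$. Taking the supremum over $Y_0$ completes the proof. □

### 3.3. Few dates can resemble a break

The following deterministic inequality is the central step. An alarm that supports one candidate counts against the others, and this competition limits their number.

**Lemma 3.3** (Counting inequality). *For every array $a_h(t)\in\{0,1\}$, every scale $\ell$, and every $B\ge0$,*

$$\#\{k\in\mathcal I_n:\ G_{u,\ell}(k)\le B\}\le9\,\frac nH\,\ell\,e^{36B}.$$

*Proof.* At most $n/H$ intervals of $H$ consecutive integers cover $\mathcal I_n$. Let $\mathcal A$ be the part of the set in one of them, and suppose it is nonempty. It suffices to show $|\mathcal A|\le9\ell e^{36B}$. Define

$$m_h(t):=\frac{\#\{k\in\mathcal A:|k-t|\le h/4\}}h,\qquad f_h(t):=\sum_{k\in\mathcal A:\ h\le|k-t|\le3H}\frac h{(k-t)^2}.$$

The pair $(t,h)$ contributes $m_h(t)$ to $\sum_{k\in\mathcal A}G_{u,\ell}(k)$ if $a_h(t)=0$, and $f_h(t)$ otherwise. Therefore

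$$B|\mathcal A|\ge\sum_{h\ge\ell}\sum_t\min\{m_h(t),f_h(t)\}
=\sum_{k\in\mathcal A}\sum_{h\ge\ell}\frac1h\sum_{|t-k|\le h/4}\min\Big\{1,\frac{f_h(t)}{m_h(t)}\Big\}. \tag{3.4}$$

Fix $k\in\mathcal A$. For each scale $h$, and also for $h=2H$, set

$$F_h:=\sum_{k'\in\mathcal A:\ |k'-k|>2h}\frac{4h^2}{(k'-k)^2},\qquad U_h:=\#\{k'\in\mathcal A:|k'-k|\le2h\}+F_h.$$

Let $|t-k|\le h/4$. Then $h\,m_h(t)\le U_h$. Every $k'$ counted in $F_h$ satisfies $h\le|k'-t|\le\frac98|k'-k|\le3H$, so $hf_h(t)\ge\frac{16}{81}F_h\ge F_h/6$. There are at least $h/2$ such $t$, and $F_h\le U_h$. The contribution of $k$ to (3.4) is thus at least

$$\frac1{12}\sum_{h=\ell,2\ell,\dots,H}\frac{F_h}{U_h}.$$

Since $U_{2h}\le U_h+3F_h$, we have $F_h/U_h\ge\frac13\log(U_{2h}/U_h)$, and these logarithms telescope. Moreover, $U_{2H}=|\mathcal A|$ and

$$U_\ell\le4\ell+1+8\ell^2\sum_{d>2\ell}d^{-2}\le9\ell.$$

Each $k$ therefore contributes at least $\frac1{36}\log\{|\mathcal A|/(9\ell)\}$. By (3.4), this is at most $B$. □

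### 3.4. Ranks in a stationary sequence

The last tool is due to Harris [9]; see also [3]. It is needed only in Section 4.7.

**Lemma 3.4** (Stationary ranks). *If $(Y_s)$ is real and strictly stationary, then for positive integers $L$ and $m$,*

$$\mathbb P\big(\#\{|s|<L:\ Y_s\ge Y_0\}\le m\big)\le m/L.$$

*Proof.* Consider the indices $i\in\{1,\dots,L\}$ at which the shifted event occurs. If there are any, choose one with the smallest $Y_i$. Its event shows that there are at most $m$ such indices. Take expectations. □

## 4. Main results

### 4.1. Shorthand

Put

$$\varrho:=\frac{(M/\alpha)^{2/q}}{\kappa^2},\qquad\varphi_n(r):=n^{r/(r+\log n)},\qquad\mathsf N(r):=\min\big\{n,\ 1+p\,(1\wedge r)^{q/2}\varphi_n(r)\big\}.$$

With $x=\log n$,

$$\log\varphi_n(r)=\frac{xr}{x+r}=x-\frac{x^2}{x+r}. \tag{4.1}$$

Thus $\varphi_n(r)$ increases in both $n$ and $r$, and $\varphi_n(r)\le e^r$. The positive constants $c$ and $C$ depend only on $(q,\gamma)$ and may change between occurrences.

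### 4.2. Deterministic coverage and cardinality

**Theorem 4.1** (Pathwise bounds). *Let $z>0$ and $\tau\in\mathcal I_n$.*

*(i) If $|\Delta_j|\ge\kappa$ and $Z^\varepsilon(\tau)\le z$ in coordinate $j$, then $\tau\in\mathcal C_j(z)$.*

*(ii) For all data, $|\mathcal C_j(z)|\le12\,(n/H)\,\varphi_n(10^5z^2/\kappa^2)$.*

*Proof.* (i) Suppose $|\Delta_j|\ge u$. By (2.2), a missing alarm with $|t-\tau|\le h/4$ forces $|W_h^\varepsilon(t)|\ge3u/4-u/3\ge u/3$. An alarm with $|t-\tau|\ge h$ also forces $|W_h^\varepsilon(t)|\ge u/3$. Hence

$$G_{u,\ell}(\tau)\le\frac9{u^2}\sum_{h\ge\ell}\sum_{|d|\le3H}w_h(d)W_h^\varepsilon(\tau+d)^2\le\frac{9S^\varepsilon(\tau)^2}{u^2}. \tag{4.2}$$

So $\tau\in\mathcal G_j(\kappa,z)$, and also $\tau\in\mathcal G_j(u_z,z)$ if $|\Delta_j|\ge u_z$.

Suppose instead that $|\Delta_j|<u_z$. For $h\ge2$, the sum of $1-|d|/h$ equals $h$ over $-h\le d<h$, and $3h/4$ over $-h/2\le d<h/2$. Consequently

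$$D(\tau)=\frac{J\Delta_j}4+D^\varepsilon(\tau),\qquad V(\tau)\le J\Delta_j^2+2V^\varepsilon(\tau)\le962z^2,$$

and $\tau\in\mathcal D_j(z)$.

(ii) Put $r=10^5z^2/\kappa^2$ and $x=\log H$. Lemma 3.3 gives $|\mathcal G_j(u,z)|\le9(n/H)e^{324z^2/u^2}$. In particular,

$$|\mathcal G_j(\kappa,z)|\le9(n/H)e^{r/2},\qquad|\mathcal G_j(u_z,z)|\le9(n/H)\sqrt H.$$

Lemma 3.1, the inequality $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$, and $J\ge x$ give

$$|\mathcal D_j(z)|\le3ne^{-x^2/r}.$$

By (4.1), $\varphi_H(r)\ge e^{r/2}$ when $r\le x$, and $\varphi_H(r)\ge\max\{\sqrt H,\,He^{-x^2/r}\}$ when $r>x$. In both cases $|\mathcal C_j(z)|\le12(n/H)\varphi_H(r)$, and $\varphi_H\le\varphi_n$. □

### 4.3. The minimax upper bound

**Theorem 4.2** (Upper bound). *For all $n,p,M,\kappa,\alpha$ as in Section 2.1,*

$$N^\star\le C\,\mathsf N(C\varrho).$$

*Proof.* Let $H$ be the largest power of two with $4H\le\gamma n$, so that $n/H\le8/\gamma$. Take $z=A(2M/\alpha)^{1/q}$, so that $z^2/\kappa^2\le2A^2\varrho$.

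Choose $j^\star$ with $|\Delta_{j^\star}|\ge\kappa$. By Lemma 3.2 and Markov's inequality, $Z^\varepsilon(\tau)\le z$ in this coordinate with probability at least $1-\alpha/2$. By Theorem 4.1, the set $\mathcal C:=\bigcup_j\mathcal C_j(z)$ satisfies

$$\mathbb P(\tau\in\mathcal C)\ge1-\alpha/2,\qquad|\mathcal C|\le\min\{n,\ Cp\,\varphi_n(C\varrho)\}.$$

This proves the theorem when $\varrho>1/(72A^2)$.

Now let $\varrho\le1/(72A^2)$. Then $9z^2/\kappa^2\le1/4$, and $|\mathcal C_j(z)|\le C$ for each $j$. Suppose $\mathcal C_j(z)$ contains a point $k$ with $|k-\tau|\ge2$, and let $h$ be the largest scale with $2h\le|k-\tau|$.

Since $G_{\kappa,1}(k)\le1/4$, at least $h/4$ of the times $t$ with $|t-k|\le h/4$ carry an alarm. These times satisfy $|t-\tau|\ge h$, so $|W_h^\varepsilon(t)|\ge\kappa/3$ in coordinate $j$.

*Case 1: $h<H$.* Here $|t-\tau|\le5h\le3H$, and therefore

$$S^\varepsilon(\tau)^2\ge\frac h4\cdot\frac1{25h}\cdot\frac{\kappa^2}9=\frac{\kappa^2}{900}.$$

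By Lemma 3.2, this event has probability at most $(30A)^qM/\kappa^q$.

*Case 2: $h=H$.* At least $H/4$ times in $\{1,\dots,n\}$ have $|W_H^\varepsilon(t)|\ge\kappa/3$. Since $\|W_H^\varepsilon(t)\|_q\le2M^{1/q}$, this event has probability at most $(4n/H)6^qM/\kappa^q$.

Neither event depends on $k$. Summing over coordinates gives

$$\mathbb E\,|\mathcal C\setminus\{\tau-1,\tau,\tau+1\}|\le CpM/\kappa^q=C\alpha p\varrho^{q/2}.$$

Hence $|\mathcal C|\le3+2Cp\varrho^{q/2}$ with probability at least $1-\alpha/2$. Replacing $\mathcal C$ by the empty set when this fails gives an honest set of the required size. □

### 4.4. The minimax lower bound

**Theorem 4.3** (Lower bound). *For all $n,p,M,\kappa,\alpha$ as in Section 2.1,*

$$N^\star\ge c\,\mathsf N(c\varrho).$$

The noise in the proof has two components. A Poisson component creates false breaks. A Gaussian component, with equal variance at each of many scales, blurs their dates. Hierarchical processes of a similar kind appear in the detection lower bounds of [2].

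*Proof.* Let $\mathcal C$ be honest with $|\mathcal C|\le N$. Put

$$\sigma:=c_1(M/\alpha)^{1/q},\qquad\lambda:=\min\{1,(\sigma/\kappa)^q\},$$

where $c_1>0$ is small. Let $L=2^m\le n-1$, with $m\ge0$ to be chosen.

*Construction of the noise.* All the following ingredients are independent.

Partition $\mathbb Z$ into blocks of length $L$ with a uniform offset $\omega$, and halve the blocks repeatedly. For each coordinate $j$, attach a standard normal variable $\xi_{j,B}$ to each subblock $B$ of length $1,2,\dots,L/2$. Set

$$g_{t,j}:=m^{-1/2}\sum_{B\ni t}\xi_{j,B},$$

with $g=0$ if $m=0$. Let the variables $\Pi_{s,j}$, $s\in\mathbb Z$, be Poisson with mean $\lambda/n$, and set $Y_{t,j}:=\sum_{s=t-n}^{t-1}\Pi_{s,j}$. Finally, let $\zeta$ be Bernoulli with mean $2\alpha$, and define

$$\varepsilon_{t,j}:=\zeta\,\{\sigma g_{t,j}+\kappa(Y_{t,j}-\lambda)\}.$$

This process is strictly stationary and centered. Since $Y_{t,j}$ is Poisson with mean $\lambda\le1$, we have $\mathbb E|Y_{t,j}-\lambda|^q\le C_q\lambda$. Thus $\mathbb E|\varepsilon_{t,j}|^q\le C_q\alpha\sigma^q\le M$ for a suitable $c_1=c_1(q)$.

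Condition on $\zeta=1$ from now on. Let $\mathbb Q$ denote probability with $X=\varepsilon$. Let $\mathbb P_{j,k}$ denote probability after adding $\kappa\mathbf 1\{t>k\}$ to coordinate $j$. Honesty implies

$$\mathbb P_{j,k}(k\in\mathcal C)\ge\tfrac12\qquad(1\le j\le p,\ k\in\mathcal I_n). \tag{4.3}$$

*Absorbing the break into the noise.* Fix $k\in\mathcal I_n$ and a set $K\subseteq\{1,\dots,n-1\}$ of $L$ consecutive integers containing $k$. For $s\in K$, increasing $\Pi_{s,j}$ by one adds $\kappa\mathbf 1\{t>s\}$ to coordinate $j$ throughout the sample.

The difference $\mathbf 1\{t>k\}-\mathbf 1\{t>s\}$ is, up to sign, the indicator of an interval of length less than $L$. This interval is a disjoint union of at most $2m$ subblocks. Shifting the corresponding normal variables by $\pm\kappa\sqrt m/\sigma$ therefore moves the added break from $s$ to $k$. The shift vector $\theta_s$, which depends on $\omega$, satisfies

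$$\|\theta_s\|^2\le b:=2m^2\kappa^2/\sigma^2.$$

Weighting a Poisson law by the variable divided by its mean adds one to the variable. Combining this with the Gaussian change of measure, we see that under the $\mathbb Q$-density

$$\Lambda_j:=\frac1L\sum_{s\in K}\frac{n\,\Pi_{s,j}}\lambda\exp\Big(\langle\theta_s,\xi_j\rangle-\frac{\|\theta_s\|^2}2\Big)$$

the data have the same law as under $\mathbb P_{j,k}$.

*Second moment.* Given $\omega$, the variables $\Lambda_1,\dots,\Lambda_p$ are independent with mean one, and

$$\mathbb E_{\mathbb Q}[\Lambda_j^2\mid\omega]=\frac1{L^2}\sum_{s,s'\in K}\Big(1+\frac n\lambda\mathbf 1\{s=s'\}\Big)e^{\langle\theta_s,\theta_{s'}\rangle}\le\frac{2ne^b}{\lambda L}.$$

Average (4.3) over $j$ and apply the Cauchy–Schwarz inequality. This gives

$$\frac14\le\Big(1+\frac{2ne^b}{p\lambda L}\Big)\,\mathbb Q(k\in\mathcal C).$$

The measure $\mathbb Q$ does not depend on $k$. Summing over $k\in\mathcal I_n$ yields

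$$N\ge\frac{|\mathcal I_n|}{12n}\min\{n,\ p\lambda Le^{-b}\}. \tag{4.4}$$

*Choice of $L$.* Write $b=(\log L)^2/r$, where $r=\frac12(c_1\log2)^2\varrho$. Let $x=\log n$ and $y=\min\{r/2,x\}$. Take $L$ to be the largest power of two not exceeding $\max\{1,e^y/2\}$. Then $L\le n-1$ and $y-\log4\le\log L\le y$, so

$$Le^{-b}\ge\tfrac14\exp(y-y^2/r).$$

If $r\le2x$, the exponent is $r/4$. If $r>2x$, it is $x-x^2/r\ge x-x^2/(x+r/4)$. In both cases, (4.1) gives $Le^{-b}\ge\varphi_n(r/4)/4$.

Insert this in (4.4). Since $\lambda=(1\wedge c_1^2\varrho)^{q/2}$, $|\mathcal I_n|\ge(1-2\gamma)n/2$ and $N\ge1$, the theorem follows. □

### 4.5. The phase diagram

**Corollary 4.4** (Two transitions). *Suppose $\varrho\ge1$.*

*(i) If $\varrho\le\log n$, then $c\min\{n,pe^{c\varrho}\}\le N^\star\le Cpe^{C\varrho}$.*

*(ii) As $n\to\infty$, $N^\star=n^{o(1)}$ if and only if $p=n^{o(1)}$ and $\varrho=o(\log n)$.*

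*(iii) If $\varrho\log(2p)\ge C(\log n)^2$, then $N^\star\ge cn$. If $n\to\infty$, $p\le n^{1/4}$ and $\varrho\log(2p)=o((\log n)^2)$, then $N^\star=o(n)$.*

*Proof.* With $x=\log n$, (4.1) gives

$$\tfrac12\min(r,x)\le\log\varphi_n(r)\le\min(r,x),\qquad e^{-x^2/r}\le\frac{\varphi_n(r)}n\le\max\{n^{-1/2},e^{-x^2/(2r)}\}.$$

Apply Theorems 4.2 and 4.3, using the first pair of inequalities for (i) and (ii), and the second for (iii). □

For fixed $M$ and $\alpha$ and $p\le n^{1/4}$, nontrivial localization thus begins at $\kappa\asymp\sqrt{\log(2p)}/\log n$. Compared with the familiar short-memory scale, $\log n$ takes the place of $\sqrt n$.

### 4.6. Unspecified mixing constants and the role of cardinality

**Proposition 4.5** (Qualitative mixing does not help). *The value of $N^\star$ is unchanged if coverage is required only for noise that also satisfies $\beta(k)\le e^{-ak}$ for some unspecified $a>0$.*

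*Proof.* Take any noise satisfying Assumption 2.1. Cut $\mathbb Z$ between consecutive times independently with probability $\eta\in(0,1)$, and use an independent copy of the noise on each piece. The new process is stationary and has the same one-time marginal law.

Given a cut between times $0$ and $k$, the past up to $0$ and the future from $k$ are independent and retain their marginal laws. Hence $\beta(k)\le(1-\eta)^k$. The law of the first $n$ values has changed by at most $n\eta$ in total variation. Letting $\eta\downarrow0$ shows that coverage over the smaller class implies honesty. □

**Proposition 4.6** (Short intervals are impossible). *Suppose $\kappa\le2M^{1/q}$ and $\alpha\le|\mathcal I_n|/(16n)$. Every honest set has diameter at least $|\mathcal I_n|/8$ with probability at least $|\mathcal I_n|/(8n)$, under some law in the model.*

*Proof.* In the first coordinate, let the noise alternate between $n$ values $-\kappa/2$ and $n$ values $\kappa/2$, with a uniform phase. Add a break of size $\kappa$ at $k$, and set the other coordinates to zero. For each $s\in\mathcal I_n$, with probability $1/(2n)$ the data are

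$$-\kappa/2+\kappa\mathbf 1\{t>k\}+\kappa\mathbf 1\{t>s\}.$$

Take $k$ and $s$ independent and uniform on $\mathcal I_n$. On these data, an honest set omits $k$ with probability at most $2n\alpha/|\mathcal I_n|\le1/8$. By symmetry, the same holds for $s$. Also, $|k-s|\ge|\mathcal I_n|/8$ with probability at least $1/2$. So the diameter is that large with probability at least $1/4$. Multiply by $|\mathcal I_n|/(2n)$ and choose the worst $k$. □

It follows that no estimator of $\tau/n$ is uniformly consistent in this setting, since a neighborhood of such an estimator would be an honest set of diameter $o(n)$.

### 4.7. Self-normalization

We now remove the need to know $M$. Suppose $n\ge96/(\alpha\gamma)$, and let $H$ be the largest power of two not exceeding $\alpha\gamma n/48$. Put $\mathcal S:=\{4H,\dots,n-4H\}$. Let $z_j$ be the $(16H+1)$-th largest value of $Z(s)$, $s\in\mathcal S$, in coordinate $j$ of the data. Define

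$$\widehat{\mathcal C}:=\bigcup_{j=1}^p\mathcal C_j(\max\{\kappa,z_j\}).$$

The only inputs are $\alpha$, $\gamma$ and $\kappa$. Coverage is a direct application of Lemma 3.4. The substance of the next theorem is the size bound.

**Theorem 4.7** (Self-normalized cardinality bound). *Under Assumption 2.2, $\mathbb P(\tau\in\widehat{\mathcal C})\ge1-\alpha$ for every strictly stationary noise. For every realization and every $q\ge2$,*

$$|\widehat{\mathcal C}|\le\frac{Cp}\alpha\,\varphi_n\Big(C+C\,\frac{(M_n/\alpha)^{2/q}}{\kappa^2}\Big),\qquad M_n:=\max_j\frac1n\sum_{t=1}^n|\varepsilon_{t,j}|^q.$$

*Proof.* By (2.2), $Z(s)=Z^\varepsilon(s)$ whenever $|s-\tau|\ge4H$. The two sequences therefore differ at fewer than $8H$ points.

Choose $j$ with $|\Delta_j|\ge\kappa$. If $\tau\notin\widehat{\mathcal C}$, Theorem 4.1(i) gives $Z^\varepsilon(\tau)>z_j$ in this coordinate. Then at most $24H$ points $s\in\mathcal S$ have $Z^\varepsilon(s)\ge Z^\varepsilon(\tau)$. With $L=\lceil\gamma n/2\rceil$, the set $\mathcal S$ contains every $s$ with $|s-\tau|<L$. Lemma 3.4 bounds the probability by $24H/L\le\alpha$.

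For the size bound, fix the realized noise in any coordinate $j$, extend it with period $n$, and apply a uniform random shift. Lemma 3.2 for this stationary sequence gives

$$\sum_{s\in\mathcal S}Z^\varepsilon(s)^q\le nA^qM_n.$$

At least $8H$ of the values $Z^\varepsilon(s)$ are at least $z_j$. Since $n/H\le96/(\alpha\gamma)$, we obtain $z_j^q\le12A^qM_n/(\alpha\gamma)$. Now apply Theorem 4.1(ii). □

## 5. Implementation guidance and limitations

### 5.1. Using information about the dependence

Suppose the mean of $\ell$ consecutive noise values is known to have variance at most $v$ in every coordinate, where $\ell\le H$ is a power of two and $H$ is as in Theorem 4.2. By (3.2) and (4.2), $\mathbb EG_{\kappa,\ell}(\tau)\le180v/\kappa^2$ in a coordinate with $|\Delta_j|\ge\kappa$.

Retain $k$ when $G_{\kappa,\ell}(k)\le180v/(\alpha\kappa^2)$ in some coordinate. Markov's inequality gives coverage at least $1-\alpha$, and Lemma 3.3 bounds the cardinality by

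$$Cp\,\ell\,\exp\{Cv/(\alpha\kappa^2)\}.$$

For fixed $p$ and $\alpha$, block variances of order $\ell^{-a}$ with $0<a\le1$ give size $O(\kappa^{-2/a})$ as $\kappa\downarrow0$. The same counting inequality thus recovers, as cardinalities, the classical short-memory and long-memory orders.

### 5.2. Computation and limitations

Each of $G$, $D$, $V$ and $S^2$ is a sum of $O(\log n)$ convolutions. The confidence sets can therefore be computed in $O(pn\log^2n)$ operations.

The numerical constants were chosen for short proofs and are very conservative. No simulation study is reported, and we make no claim of practical efficiency. The realized moment $M_n$ can exceed $M$ substantially when $p$ is large. Finally, the constants multiplying $\varrho$ in Theorems 4.2 and 4.3 differ. In the exponential regime we have therefore determined the order of $\log(N^\star/p)$, but not its leading constant.

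## 6. Conclusions and future directions

A moment bound and stationarity suffice to confine a mean break to a number of dates that does not grow with the sample. Stationary noise has a fixed amount of variance to divide among scales, and the logarithm of the number of plausible dates is controlled by that amount. Noise that divides its variance evenly shows that this bound has the correct order. Quantitative dependence assumptions are needed to reduce the exponential cost to a polynomial one and to turn the set into a short interval.

Three questions remain. The first is the leading constant in the exponent. The second is the minimax cardinality when $q<2$, where the moving means would probably need robust replacements. The third concerns dense alternatives measured in Euclidean norm, for which evidence must be pooled across coordinates as well as scales.
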